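\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}
\usepackage{algorithm,algpseudocode}
\newcommand{\dualgap}{\textup{D-Gap}}
\newcommand{\neregret}{\textup{NE-Reg}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Anchored Proximal Point Method for Online Saddle Point Problem:
Optimal Duality Gap against Combinations of Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Duality Gap against Combinations of Predictors}
\institute{}
\maketitle

\begin{abstract}
We study the online saddle point problem with $d$ predictors of the next payoff function. Meng and Liu bound its cumulative duality gap by $\widetilde O(\min\{V_T^1,\dots,V_T^d,\sqrt{(1+C_T)T}\})$, where $V_T^k$ is the error of predictor $k$ and $C_T$ is the path length of the best responses. We show that the players can compete with every \emph{linear combination} of the predictors, and that $n=1+C_T$ replaces the horizon altogether. If the best convex combination has error $V$, the minimax duality gap is
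\[
\Theta\Big(\min\big\{n,\ V+\sqrt{n\ln(e+d/n)},\ V+\sqrt d\big\}\Big).
\]
We also determine, up to constant factors, the additive price of competing with signed combinations of given sparsity and $\ell_1$ norm. One algorithm attains all these bounds on every time interval, in arbitrary normed spaces. It is not computationally efficient, so we give a variant with polynomial overhead that is optimal for convex combinations up to logarithmic factors.

\keywords{Online Saddle Point Problem \and Proximal Point Method \and Duality Gap \and Aggregation of Predictors.}
\end{abstract}

\section{Introduction}

In the Online Saddle Point (OSP) problem~\cite{cardoso}, two players face a convex-concave game that changes from round to round. They commit together to a pair $(x_t,y_t)\in X\times Y$ and only then see the payoff function $f_t$, which Player~1 wants small and Player~2 wants large. The environment may be adversarial. Before committing, the players receive predictors $h_t^1,\dots,h_t^d$ of $f_t$, such as the payoffs of the last $d$ rounds.

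Following~\cite{zhang}, we measure performance over an interval $I$ of rounds in two ways, with the subscript $T$ standing for $I=\{1,\dots,T\}$:
\begin{itemize}
\item[1)] the duality gap,
\[
\dualgap_I=\sum_{t\in I}\Big(\max_{y\in Y}f_t(x_t,y)-\min_{x\in X}f_t(x,y_t)\Big);
\]
\item[2)] the dynamic Nash equilibrium regret,
\[
\neregret_I=\Big|\sum_{t\in I}\Big(f_t(x_t,y_t)-\max_{y\in Y}\min_{x\in X}f_t(x,y)\Big)\Big|.
\]
\end{itemize}
The main theorem of Meng and Liu~\cite[Theorem~6]{ML} bounds both by
\begin{equation}\label{eq:old}
\widetilde O\Big(\min\big\{V_T^1,\dots,V_T^d,\sqrt{(1+C_T)T}\big\}\Big),
\end{equation}
where $V_T^k$ is the cumulative error of predictor $k$ and $C_T$ is the path length of the best responses. This guarantee ignores predictors that are accurate only in combination. For payoffs that oscillate at an irrational frequency, every term in~\eqref{eq:old} can be linear in $T$, although the last two payoffs determine the next one (Example~\ref{ex:rot}). It also uses predictability and slow best responses as alternatives, and gains nothing when both are present.

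\begin{table}[t]
\centering\setlength{\tabcolsep}{0.5em}
\caption{Bounds on $\dualgap_T$ and $\neregret_T$. Here $n=1+C_T\le T$, $V$ is the cumulative error of the benchmark, and $\Psi$ is defined in~\eqref{eq:psi}. The last column omits only absolute constants.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Benchmark & \cite{ML,MLL} & Theorem~\ref{thm:main}\\
\midrule
None & $\widetilde O(\sqrt{nT})$ & $n$\\[2pt]
Single predictor & $\widetilde O(\min\{V,\sqrt{nT}\})$ & $\min\{n,V+\ln d\}$\\[2pt]
Convex combination & -- & $\min\{n,V+\sqrt{n\ln(e+d/n)},V+\sqrt d\}$\\[2pt]
$s$-sparse, $\ell_1$ norm $B$ & -- & $\min\{n,V+\Psi(n,s,B)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Contributions}
Our main result, Theorem~\ref{thm:main}, gives all the bounds of Table~\ref{tab:results} with one algorithm and on every interval of rounds. The first two rows already imply~\eqref{eq:old} and are easy to prove. The substance lies in the last two, where the benchmark is a combination of predictors and the cost of learning it is governed by $C_T$ instead of $T$. Theorem~\ref{thm:lower} gives matching lower bounds for the duality gap, and Theorem~\ref{thm:eff} gives the efficient variant. As an application, payoffs obeying an unknown linear recurrence of bounded order can be played with bounded duality gap (Corollary~\ref{cor:rec}).

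The proof has two ingredients. A proximal step anchored at the last best response makes a slope error $\kappa$ in the predictor cost only $2\kappa$ times the movement of the best response. A multi-scale subroutine then learns the slopes of the payoff to the required accuracy, charging each round to just one scale.

\subsubsection{Related Work}
Time-varying zero-sum games are studied in~\cite{anag,cardoso,zhang}. Meng, Lei and Liu~\cite{MLL} extended~\eqref{eq:old} to arbitrary comparator sequences. For the duality gap their bound is again~\eqref{eq:old}, the strongest we know of in this setting; their additional term for slowly moving comparators concerns a metric we do not treat. More recent papers introduce other metrics~\cite{forget,vyas}, and periodic variational inequalities are tracked in~\cite{hadiji}.

The distinction between selecting, averaging and linearly combining predictors comes from statistical aggregation~\cite{RT,tsybakov}; see~\cite{GY} for online regression with squared loss. Learning linear functions online under absolute loss, with and without noise, goes back to~\cite{bernstein,KS}. Horizon-free entropy bounds for realizable regression appear in~\cite{DMM}, and optimal small-loss bounds in online convex optimization are the subject of~\cite{sakaue}. When some convex combination is exactly correct, our term $\sqrt d$ also follows from the optimal $\ell_1$ algorithm for chasing nested convex bodies~\cite{CLW}. To our knowledge, the joint rate in the error, the path length, the sparsity and the norm is new.

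We borrow several techniques. Running one learner per accuracy scale follows Daskalakis and Golowich~\cite{DG}, who treat realizable regression. Median predictions with multiplicative penalties follow~\cite{LW,PPS}, and our nets use Maurey's sampling argument~\cite{pisier}. Our Hedge update is a variant of variable share~\cite{HW}. Cancelling an error against a negative proximal term is familiar from optimistic methods~\cite{RS}.

\section{Preliminaries}

We write $(\cdot)_+=\max\{\cdot,0\}$, $\bigtriangleup_d$ for the probability simplex, and $\|w\|_0$ for the number of nonzero entries of $w$. Throughout, $d\ge2$. In our theorems and proofs, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

For a function $g$ on $Z=X\times Y$ and points $z=(x,y)$ and $u=(x',y')$, put
\[
[g](z,u)=g(x,y')-g(x',y).
\]
This expression is linear in $g$, and it is convex in $z$ if $g$ is convex-concave. The point $z$ is a saddle point of $g$ exactly when $[g](z,\cdot)\le0$. With $\rho(g,g')=\max_Z|g-g'|$, we have $|[g]-[g']|\le2\rho(g,g')$.

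Let $\pi$ be a distribution on a countable set $\Theta$. Given losses $\ell_t\colon\Theta\to[0,1]$, \emph{shared Hedge} starts from $p_1=\pi$ and sets
\begin{equation}\label{eq:hedge}
\lambda_t=\langle p_t,\ell_t\rangle,\qquad
p_{t+1}=\Big(1-\frac{\lambda_t}{8}\Big)\frac{p_t\,e^{-\ell_t}}{\langle p_t,e^{-\ell_t}\rangle}+\frac{\lambda_t}{8}\,\pi .
\end{equation}

\begin{lemma}\label{lem:hedge}
For every interval $I$ and every $\theta$ in the support of $\pi$,
\[
\sum_{t\in I}\lambda_t\le2\sum_{t\in I}\ell_t(\theta)+2\ln\frac7{\pi(\theta)}.
\]
\end{lemma}

\section{Main Results}

We fix the assumptions, discuss the metrics and state the lower bound. The anchored proximal step comes next, followed by the two algorithms built on it. Proofs not given here are in the Technical Appendix.

\subsection{Assumptions}

We use the setting of~\cite{ML}, without its conditions on regularizers and on the size of prediction errors.
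\begin{itemize}
\item[A1.] $X$ and $Y$ are compact convex subsets of normed spaces, with diameters $D_X$ and $D_Y$.
\item[A2.] All $f_t$ and $h_t^k$ lie in the class $\F$ of convex-concave functions that are $G_X$-Lipschitz in $x$ and $G_Y$-Lipschitz in $y$, for known $G_X,G_Y>0$.
\end{itemize}
By Sion's theorem~\cite{sion}, every continuous convex-concave function on $Z$ has a saddle point. We rescale the payoffs so that $G_XD_X+G_YD_Y=1$, and use the norm $\|(x,y)\|=G_X\|x\|+G_Y\|y\|$. Then
\begin{equation}\label{eq:lip}
|[g](z,u)|\le\|z-u\|\le1\qquad\text{for all }g\in\F,\ z,u\in Z.
\end{equation}

For $w\in\mathbb R^d$, let $h_t^w=\sum_kw_kh_t^k$, which need not be convex-concave, and let $V_I^w=\sum_{t\in I}\rho(f_t,h_t^w)$. The $k$-th unit vector gives $V_I^k$. For an integer $1\le s\le d$ and a real $B\ge1$, let
\[
W(s,B)=\{w\in\mathbb R^d:\|w\|_0\le s,\ \|w\|_1\le B\}.
\]
The price of competing with this class will be $\Psi(n,s,B)=\min\{\Psi_1,\Psi_2,\Psi_3\}$, where
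\begin{equation}\label{eq:psi}
\begin{gathered}
\Psi_1=B\sqrt{n\ln\Big(e+\frac dn\Big)},\qquad
\Psi_2=B\sqrt s\,\ln\frac{ed}s,\\
\Psi_3=s\ln\frac{ed}s+s\ln\Big(1+\frac{B^2}s\Big).
\end{gathered}
\end{equation}
For $n\ge1$ it is at least $1$ and nondecreasing in $n$. Single predictors have price $\Psi(n,1,1)\le\ln(ed)$, and convex combinations have price $\Psi(n,d,1)=\min\{\sqrt{n\ln(e+d/n)},\sqrt d\}$.

\subsection{Discussion on Performance Metrics}

Let $z_t=(x_t,y_t)$ be the play. Let $z_t'=(x_t',y_t')$ be a pair of best responses, so $x_t'$ minimizes $f_t(\cdot,y_t)$ and $y_t'$ maximizes $f_t(x_t,\cdot)$. Then $\dualgap_I=\sum_{t\in I}[f_t](z_t,z_t')$. Both $f_t(z_t)$ and the value of the game lie between $f_t(x_t',y_t)$ and $f_t(x_t,y_t')$. Hence $\neregret_I\le\dualgap_I$, as in~\cite{zhang}, and it suffices to bound the duality gap.

Fix any $z_0'\in Z$ and put $c_t=\|z_t'-z_{t-1}'\|$. For $I=\{a,\dots,b\}$ define
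\[
C_I=\sum_{t=a+1}^bc_t,\qquad n_I=1+C_I,\qquad\text{so that}\quad\sum_{t\in I}c_t\le n_I\le|I|.
\]
Up to the normalization and its first term, $C_T$ is the path length of~\cite{ML}. As there, it is measured along the actual play.

Simply playing $z_t=z_{t-1}'$ gives $\dualgap_T\le n_T$ by~\eqref{eq:lip}; the one-player version of this observation is in~\cite{yang}. Thus the lower bound $\Omega(\sqrt{(1+C_T)T})$ of~\cite[Theorem~1]{ML} cannot hold under a budget $C_T=o(T)$, and it does not conflict with our results. Its proof builds payoffs for a given comparator budget and then sets that budget to $C_T$, although $C_T$ depends on those payoffs.

\subsection{Duality Gap Lower Bound}

An \emph{instance} is a finite sequence of payoffs and predictors satisfying A2. The next theorem holds on every pair of feasible sets. For randomized algorithms, read $\dualgap_T$ as its expectation.

\begin{theorem}[Duality Gap Lower Bound]\label{thm:lower}
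Fix any algorithm and any $n\ge1$.
\begin{itemize}
\item[(i)] For each $V\ge0$, some instance has $n_T\le n$, $\min_{w\in\bigtriangleup_d}V_T^w\le V$ and
\[
\dualgap_T=\Omega\big(\min\{n,V+\Psi(n,d,1)\}\big).
\]
Another has $n_T\le n$, $\min_kV_T^k\le V$ and $\dualgap_T=\Omega(\min\{n,V+\ln d\})$.
\item[(ii)] For each $K\ge1$, $B\ge1$ and $2\le s\le d$, there are an instance with $n_T\le n$ and a vector $w\in W(s,B)$ such that
\[
\dualgap_T\ge KV_T^w+c(K)\min\{n,\Psi(n,s,B)\},
\]
where $c(K)>0$ depends only on $K$.
\end{itemize}
\end{theorem}

Part (ii) says that no constant in front of the prediction error, however large, improves the order of the additive price. The instances can be prolonged to any horizon by rounds with zero payoff and zero predictors, in which the old best response is kept.

\subsection{Anchored Proximal Point Method}

For $g\in\F$ and $\kappa\ge0$, let $\Prox_t(g,\kappa)$ be a saddle point of
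\[
g(x,y)+\kappa G_X\|x-x_{t-1}'\|-\kappa G_Y\|y-y_{t-1}'\|.
\]
This differs from the optimistic proximal step of~\cite{ML} in two ways: the penalty is a norm, and it is centered at the last best response.

\begin{lemma}\label{lem:prox}
The point $z=\Prox_t(g,\kappa)$ satisfies $[g](z,z_t')\le2\kappa c_t-\kappa\|z-z_t'\|$.
\end{lemma}
\begin{proof}
The saddle point inequality gives $[g](z,z_t')\le\kappa c_t-\kappa\|z-z_{t-1}'\|$, and $\|z-z_{t-1}'\|\ge\|z-z_t'\|-c_t$. \qed
\end{proof}

The lemma does not require $z$ to be the point actually played. We can therefore run several experts and score them all against the one best response $z_t'$, as in Algorithm~\ref{alg:meta}.

\begin{algorithm}[t]
\caption{Aggregation of Experts}\label{alg:meta}
\begin{algorithmic}[1]
\Require A finite set of experts with prior $\pi$; set $p_1=\pi$
\For{$t=1,2,\dots$}
\State Receive a proposal $z_t^i\in Z$ from each expert $i$
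\State Play $z_t=\sum_ip_t(i)z_t^i$, observe $f_t$, and compute $z_t'$
\State Apply~\eqref{eq:hedge} with losses $\ell_t(i)=\big([f_t](z_t^i,z_t')\big)_+$
\EndFor
\end{algorithmic}
\end{algorithm}

The losses lie in $[0,1]$ by~\eqref{eq:lip}, and $[f_t](z_t,z_t')\le\langle p_t,\ell_t\rangle$ by convexity. Lemma~\ref{lem:hedge} gives, for every interval $I$ and expert $i$,
\begin{equation}\label{eq:meta}
\dualgap_I\le2\sum_{t\in I}\ell_t(i)+2\ln\frac7{\pi(i)}.
\end{equation}
We always include the \emph{anchor expert}, which proposes $z_{t-1}'$, with prior mass at least $1/4$. Its loss is at most $c_t$, so
\begin{equation}\label{eq:anchor}
\dualgap_I\le2n_I+2\ln28=O(n_I).
\end{equation}

\subsection{Anchored Method with Convex Combinations of Predictors}

Fix $T\ge2$. The \emph{efficient method} is Algorithm~\ref{alg:meta} with the anchor expert and the following ones.
\begin{itemize}
\item[(a)] For each $k$, an expert of mass $1/(4d)$ proposes a saddle point of $h_t^k$.
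\item[(b)] An expert of mass $1/4$ proposes $z=\Prox_t(h_t^{\omega_t},\eta_t/2)$, where
\[
\eta_t=\sqrt{\frac{\ln d}{1+\sum_{\tau<t}c_\tau}},\qquad
\omega_t\in\bigtriangleup_d,\quad\omega_{t,k}\propto\exp\Big(\eta_t\sum_{\tau<t}a_{\tau,k}\Big).
\]
It records $a_{t,k}=[h_t^k](z,z_t')$ if its loss is positive, and $a_t=0$ otherwise.
\item[(c)] An expert of mass $1/4$ proposes a saddle point $z$ of $h_t^{\bar w_t}$. Here $\bar w_t=\E\,w_t(\xi)$, the coordinates of $\xi$ are independent $\mathcal N(0,32d\ln T)$ variables, and
\[
w_t(\xi)\in\arg\min_{w\in\bigtriangleup_d}\ \langle\xi,w\rangle+\sum_{\tau<t}\langle b_\tau,w\rangle_+ .
\]
It records $b_{t,k}=[f_t-h_t^k](z,z_t')$.
\end{itemize}
Expert (c) is a perturbed leader~\cite{KV}. We analyze it by a change of measure, in the spirit of~\cite{abernethy}.

\begin{theorem}[Performance of the Efficient Method]\label{thm:eff}
For every $k$ and every $w\in\bigtriangleup_d$,
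\[
\dualgap_T=O\Big(\min\Big\{n_T,\ V_T^k+\ln d,\ V_T^w+\sqrt{\min\{n_T,\,d\ln T\}\ln d}\Big\}\Big).
\]
The same holds in expectation if $\bar w_t$ is replaced by an average of $T^2$ fresh samples.
\end{theorem}

With sampling, a round costs $d+2$ convex-concave saddle point problems, one pair of best responses, $O(d)$ function evaluations and polynomially many linear programs.

\subsection{Anchored Method with Linear Combinations of Predictors}

To reach the exact rates and allow signed weights, we build a predictor $g_t\in\F$ from votes at the scales $\gamma_j=2^{-j}$, $j\ge0$. We put $\gamma_\infty=0$.

For positive integers $B$ and $r$, let $N_j=N_j(B)=32B^24^j$ and
\[
\Theta_j(B,r)=\big\{B\nu/N_j:\ \nu\in\mathbb Z^d,\ \|\nu\|_1\le N_j,\ \|\nu\|_0\le r\big\}.
\]
The prior $\pi_j$ on $\mathbb Q^d$ draws $(B,r)$ with probability $1/(B(B+1)r(r+1))$ and then a uniform element of $\Theta_j(B,r)$. Scale $j$ keeps a distribution $p_{t,j}$, initially $\pi_j$. Its vote $m_{t,j}(z,u)$ is the smallest median of $[h_t^\theta](z,u)$ under $\theta\sim p_{t,j}$.

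Fix a depth $J\in\{0,1,\dots\}\cup\{\infty\}$. A triple $(j,z,u)$, with $j\le J$ finite, \emph{refutes} a function $g\in\F$ in round $t$ if
\[
|m_{t,j}(z,u)-[g](z,u)|>\gamma_j\|z-u\|.
\]
The \emph{size} of the triple is $\gamma_j\|z-u\|$. Let $v_t(g)$ be the supremum of the sizes of the triples refuting $g$, or $0$ if there are none. Algorithm~\ref{alg:scale} outputs a function minimizing $v_t$. If this function turns out to be far from $f_t$, some large triple must refute $f_t$, and the scale of that triple learns from it.

\begin{algorithm}[t]
\caption{Multi-Scale Predictor Subroutine of Depth $J$}\label{alg:scale}
\begin{algorithmic}[1]
\Require $p_{1,j}=\pi_j$ for every scale $j\le J$
\For{$t=1,2,\dots$}
\State Receive $h_t^1,\dots,h_t^d$, output $g_t\in\arg\min_{g\in\F}v_t(g)$, and observe $f_t$
\State Set $\ell_{t,j}=0$ for every scale $j$
\If{$v_t(f_t)>0$}
\State Choose one triple $(j,z,u)$ refuting $f_t$, of size at least $v_t(f_t)/2$
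\State For this $j$, set $\ell_{t,j}(\theta)=\|z-u\|\cdot\mathbf 1\big\{|[h_t^\theta-f_t](z,u)|>\gamma_j\|z-u\|\big\}$
\EndIf
\State Update each $p_{t,j}$ by~\eqref{eq:hedge} with loss $\ell_{t,j}$ and prior $\pi_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of Algorithm~\ref{alg:scale}]\label{thm:scale}
In every round, for all $z,u\in Z$,
\begin{equation}\label{eq:point}
|[g_t-f_t](z,u)|\le4v_t(f_t)+2\gamma_J\|z-u\|.
\end{equation}
For every interval $I$, integer $B\ge1$ and $w\in W(s,B)$,
\begin{equation}\label{eq:sum}
\sum_{t\in I}v_t(f_t)\le64V_I^w+128\sum_{j\le J}\gamma_jH_s(N_j),
\end{equation}
where $H_s(N)=r\ln(ed/r)+r\ln(N/r)$ with $r=\min\{N,s\}$.
\end{theorem}

The last term of~\eqref{eq:point} is exactly what Lemma~\ref{lem:prox} can absorb. The \emph{multi-scale method} is Algorithm~\ref{alg:meta} with one expert for each $J\in\{0,\dots,\lfloor\log_4d\rfloor\}\cup\{\infty\}$. Expert $J$ runs its own copy of Algorithm~\ref{alg:scale} and proposes $\Prox_t(g_t,2\gamma_J)$. Its prior mass is $2^{-J-2}$ for finite $J$ and $1/4$ for $J=\infty$. The anchor expert takes the remaining mass.

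\begin{theorem}[Performance of the Multi-Scale Method]\label{thm:main}
Simultaneously for all intervals $I$, all $1\le s\le d$, all $B\ge1$ and all $w\in W(s,B)$,
\[
\neregret_I\le\dualgap_I=O\Big(\min\big\{1+C_I,\ V_I^w+\Psi(1+C_I,s,B)\big\}\Big).
\]
\end{theorem}

The method is deterministic and does not know $T$, $C_I$, $V_I^w$, $s$ or $B$. Summing the theorem over a partition of the rounds shows that it also competes with combinations that change from block to block.

\begin{corollary}\label{cor:rec}
Take $h_t^k=f_{t-k}$, with $f_t=0$ for $t\le0$. If $f_t=\sum_{k=1}^dw_kf_{t-k}$ for all $t>d$ and some unknown $w\in\mathbb R^d$, then for every $T$,
\[
\dualgap_T=O\big(d+d\ln(1+\|w\|_1^2/d)\big).
\]
In particular, if $f_t=\phi_0+\sum_{i=1}^m(\cos(\vartheta_it)\phi_i+\sin(\vartheta_it)\psi_i)$ for unknown functions $\phi_i,\psi_i$ and unknown real frequencies $\vartheta_i$, then $d=2m+1$ gives $\dualgap_T=O(m^2)$.
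\end{corollary}
\begin{proof}
The first $d$ rounds cost at most $d$. On the others, use $\Psi_3$ with $s=d$ and $B=\max\{1,\|w\|_1\}$. The trigonometric sequence obeys the recurrence with characteristic polynomial $(\zeta-1)\prod_i(\zeta^2-2\zeta\cos\vartheta_i+1)$, so $\|w\|_1\le2^d$. \qed
\end{proof}

\begin{example}\label{ex:rot}
Let $X=Y=[-1/4,1/4]$ and $f_t(x,y)=\cos(\vartheta t)(x-y)$, with $\vartheta/\pi$ irrational, and take $h_t^k=f_{t-k}$. Whatever is played, both best responses equal $-\frac14\operatorname{sign}\cos(\vartheta t)$. By equidistribution, $C_T$ and every $V_T^k$ grow linearly, so~\eqref{eq:old} is trivial. But $f_t=2\cos(\vartheta)f_{t-1}-f_{t-2}$ for $t>2$, so Theorem~\ref{thm:main} with $s=2$ and $B=3$ gives $\dualgap_T=O(\ln d)$ for all $T$.
\end{example}

\section{Conclusion}

Players in the OSP problem can compete with all linear combinations of their predictors, and the path length of the best responses acts as the horizon for learning the weights. The resulting duality gap bounds are tight up to constant factors, in the sense of Theorem~\ref{thm:lower}. The multi-scale method optimizes over a function class and is only an information-theoretic construction. Our efficient method loses logarithmic factors and covers only convex combinations. We leave open how much of this difference is necessary.

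\clearpage
\appendix
\begin{center}\Large\textbf{Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:hedge}}

\begin{proof}
For $x\in[0,1]$ we have
\[
e^{-x}\le1-\frac{5x}8,\qquad
\ln\frac{1-x/8}{1-5x/8}=\int_{x/8}^{5x/8}\frac{dy}{1-y}\ge\frac x2,\qquad
\frac x8\ge\frac{e^{x/2}-1}6 .
\]
Hence~\eqref{eq:hedge} gives
\[
p_{t+1}(\theta)\ge e^{\lambda_t/2-\ell_t(\theta)}p_t(\theta)+\frac{\pi(\theta)}6\big(e^{\lambda_t/2}-1\big).
\]
Let $I=\{a,\dots,b\}$, $\Lambda_t=\sum_{\tau=a}^t\lambda_\tau$ and $L_t=\sum_{\tau=a}^t\ell_\tau(\theta)$. Induction from $t=a-1$ yields
\[
p_{t+1}(\theta)\ge\frac{\pi(\theta)}6e^{-L_t}\big(e^{\Lambda_t/2}-1\big).
\]
Since $p_{b+1}(\theta)\le1$, we obtain $e^{\Lambda_b/2}\le7e^{L_b}/\pi(\theta)$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Apply the Hahn--Banach theorem to a diametral pair of $X$. This gives an affine $G_X$-Lipschitz function $\alpha_X$ whose range on $X$ is $[-G_XD_X/2,G_XD_X/2]$. Define $\alpha_Y$ likewise, and let $\varphi(x,y)=\alpha_X(x)-\alpha_Y(y)$. Then $b\varphi\in\F$ for $|b|\le1$, and $\rho(b\varphi,b'\varphi)=|b-b'|/2$. The duality gap of $b\varphi$ at $(x,y)$ is $b(\alpha_X(x)+\alpha_Y(y))+|b|/2$.

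All our instances have $T\le n$ rounds, so $n_T\le n$. They take the form
\[
f_t=\mu\epsilon_t\varphi,\qquad h_t^k=a_{t,k}\varphi,
\]
where $\mu\in[0,1]$, $\epsilon_t\in\{\pm1\}$, and $a_t\in[-1,1]^d$ depends only on earlier signs. For independent uniform signs, the expected duality gap is $\mu T/2$. So some sign sequence forces $\dualgap_T\ge\mu T/2$. We call $\mu T$ the \emph{value} of the construction.

\paragraph{Part (i).}
We use three constructions. First, take $a_t=0$, $T=\lfloor n\rfloor$ and $\mu=\min\{1,2V/T\}$. Every combination has error at most $V$, and the value is $\Omega(\min\{n,V\})$.

Second, take $\mu=1$ and $T=\lfloor\min\{n,\log_2d\}\rfloor$, and let the columns of $(a_{t,k})$ include all sign sequences. Some predictor is exact, and the value is $\Omega(\min\{n,\ln(ed)\})$. These two constructions prove the claim for single predictors. They also prove the claim for convex combinations when $d<200$, since then $\Psi(n,d,1)=O(1)$.

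Third, for $d\ge200$, take $T=\lfloor\min\{n,d/200\}\rfloor$, the matrix of Lemma~\ref{lem:cube} below, and $\mu=\beta_T$. Some convex combination is exact, and the value is $\frac18\min\{T,\sqrt{T\ln(ed/T)}\}$. This is $\Omega(\min\{n,\sqrt{n\ln(e+d/n)}\})$ if $n\le d/200$, and $\Omega(\sqrt d)$ otherwise. Taking the better of the first and third constructions completes part~(i).

\paragraph{Part (ii).}
Call a construction \emph{admissible} if for every sign sequence some $w\in W(s,B)$ satisfies
\[
\sum_t|\mu\epsilon_t-\langle a_t,w\rangle|\le\frac{\mu T}{2K}.
\]
An admissible construction forces $\dualgap_T-KV_T^w\ge\mu T/4$. Write $\gtrsim$ for an inequality up to a factor depending only on $K$, and put $L=s\ln(ed/s)\in[s,d]$. We first find an admissible construction with
\begin{equation}\label{eq:value}
\mu T\gtrsim\min\{n,\Psi_1,\Psi_2,L\}.
\end{equation}

If $s<512K^2$, then $\ln(ed)\gtrsim L$ and the second construction above suffices. Otherwise let
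\[
T_1=\frac L{512K^2}\in\Big[1,\frac d{512}\Big],\qquad T=\lfloor\min\{n,T_1\}\rfloor,\qquad\mu=\min\{1,B\beta_T\},
\]
and use the matrix $A$ of Lemma~\ref{lem:cube}. Since $T\le L$, we have $\ln(ed/T)\ge\frac12\ln(ed/s)$, and therefore
\[
s\beta_T^2\ge\tfrac1{64}\min\{s,L/(2T)\}\ge4K^2.
\]
Each sign vector can be written as $\mu\epsilon=(\mu/\beta_T)Aw^\circ$ with $w^\circ\in\bigtriangleup_d$. Draw $s$ unit vectors independently from the distribution $w^\circ$, and let $w$ be $\mu/\beta_T$ times their average. Then $w\in W(s,B)$, and for each $t$,
\[
\E|\mu\epsilon_t-\langle a_t,w\rangle|\le\frac\mu{\beta_T\sqrt s}\le\frac\mu{2K}.
\]
So the construction is admissible. Its value is at least $\frac18\min\{T,B\sqrt{T\ln(ed/T)}\}$. This is $\gtrsim\min\{n,\Psi_1\}$ if $n\le T_1$, and $\gtrsim\min\{L,\Psi_2\}$ otherwise, which proves~\eqref{eq:value}.

If $B^2\le16s$, then $\Psi_3\le4L$ and we are done. Suppose $B>4\sqrt s$. Let $q\ge s/2$ be the largest power of two not exceeding $s-1$, and let $U$ be a $q\times q$ Hadamard matrix with rows $U_i$. Put
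\[
Q=2K+1,\qquad m=1+\big\lfloor\log_Q\big(B/(4\sqrt q)\big)\big\rfloor,\qquad\mu=1.
\]
Index the rounds by pairs $(i,l)$ with $1\le i\le q$ and $0\le l<m$, in decreasing order of $l$. Stop after $T=\min\{\lfloor n\rfloor,qm\}$ rounds and set unused signs to $1$. Padding with zeros up to dimension $d$, define
\begin{gather*}
\chi_i=\sum_{l<m}\epsilon_{i,l}Q^l,\qquad w=\big(U^{-1}\chi,\ B/2\big),\\
a_{(i,l)}=Q^{-l}\Big(U_i,\ -\frac2B\sum_{l'>l}\epsilon_{i,l'}Q^{l'}\Big).
\end{gather*}
Since $\sum_{l<m}Q^l\le2Q^{m-1}\le B/(2\sqrt q)$, the entries of $a_{(i,l)}$ lie in $[-1,1]$. For the same reason $\|U^{-1}\chi\|_1\le\|\chi\|_2\le B/2$, so $w\in W(s,B)$. Moreover,
\[
|\langle a_{(i,l)},w\rangle-\epsilon_{i,l}|\le\sum_{l'<l}Q^{l'-l}\le\frac1{Q-1}=\frac1{2K}.
\]
Thus this construction is admissible, with value $T\gtrsim\min\{n,s\ln(1+B^2/s)\}$. The larger of this value and~\eqref{eq:value} is $\gtrsim\min\{n,\Psi_1,\Psi_2,\Psi_3\}$. \qed
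\end{proof}

The following fact is known for random polytopes~\cite{LPRT}. We include a short proof of the version used above.

\begin{lemma}\label{lem:cube}
For each integer $1\le T\le d/200$ there is $A\in\{\pm1\}^{T\times d}$ whose columns have a convex hull containing $[-\beta_T,\beta_T]^T$, where $\beta_T=\frac18\min\{1,\sqrt{\ln(ed/T)/T}\}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\log_2(d/(100T))\rfloor\ge1$, $q=\lceil T/m\rceil\le T$ and $N=100q$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1\}^q$. For a unit vector $\theta$, Khintchine's inequality~\cite{szarek} gives $\E|\langle v_1,\theta\rangle|\ge1/\sqrt2$. Symmetrization and contraction~\cite{LT} give
\[
\E\sup_{\|\theta\|_2=1}\Big(\E|\langle v_1,\theta\rangle|-\frac1N\sum_i|\langle v_i,\theta\rangle|\Big)
\le2\,\E\Big\|\frac1N\sum_iv_i\Big\|_2\le2\sqrt{\frac qN}=\frac15 .
\]
So we can fix the $v_i$ with $\frac1N\sum_i|\langle v_i,\theta\rangle|\ge\frac12\|\theta\|_2$ for all $\theta\in\mathbb R^q$.

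Take as columns the $N2^m\le d$ vectors $(\sigma_1v_i,\dots,\sigma_mv_i)$ with $\sigma\in\{\pm1\}^m$. At $\theta=(\theta^1,\dots,\theta^m)$, the support function of their convex hull equals
\[
\max_i\sum_l|\langle v_i,\theta^l\rangle|\ge\frac12\sum_l\|\theta^l\|_2\ge\frac{\|\theta\|_1}{2\sqrt q}.
\]
The hull therefore contains the cube of half-width $1/(2\sqrt q)$. This is at least $\beta_T$, because $q\le2\max\{1,T/m\}$ and $\ln(ed/T)\le\ln(200e)+m\ln2\le7m$. Delete surplus rows and repeat columns as needed. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}

\begin{proof}
The term $n_T$ is~\eqref{eq:anchor}. For the other terms, by~\eqref{eq:meta} it suffices to bound the total loss of each expert. Fix $w\in\bigtriangleup_d$ and let $\rho_t=\rho(f_t,h_t^w)$.

\paragraph{Experts (a).}
A saddle point $z$ of $h_t^k$ has $[f_t](z,z_t')\le2\rho(f_t,h_t^k)$, so the total loss is at most $2V_T^k$.

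\paragraph{Expert (b).}
Suppose its loss in round $t$ is positive. By~\eqref{eq:lip}, $\|a_t\|_\infty^2\le\|z-z_t'\|$. Lemma~\ref{lem:prox} then bounds the loss by
\[
2\rho_t+\langle a_t,w-\omega_t\rangle+[h_t^{\omega_t}](z,z_t')
\le2\rho_t+\langle a_t,w-\omega_t\rangle+\eta_tc_t-\frac{\eta_t}2\|a_t\|_\infty^2 .
\]
In the other rounds $a_t=0$, so the right-hand side again bounds the loss. Exponential weights with nonincreasing rates satisfy~\cite{orabona}
\[
\sum_{t\le T}\langle a_t,w-\omega_t\rangle\le\frac{\ln d}{\eta_T}+\sum_{t\le T}\frac{\eta_t}2\|a_t\|_\infty^2 ,
\]
so the quadratic terms cancel. Since $c_t\le1$, we have $\sum_t\eta_tc_t\le2\sqrt{n_T\ln d}$. Also $(\ln d)/\eta_T\le\sqrt{2n_T\ln d}$. The total loss is thus at most $2V_T^w+4\sqrt{n_T\ln d}$.

\paragraph{Expert (c).}
Fix the realized vectors $b_t\in[-2,2]^d$ and put $l_t(\cdot)=\langle b_t,\cdot\rangle_+$, so that $l_t(w)\le2\rho_t$. Since $[h_t^{\bar w_t}](z,z_t')\le0$, the loss is at most $l_t(\bar w_t)\le\E\,l_t(w_t(\xi))$.

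The optimal value in the definition of $w_t(\xi)$ is concave in $\xi$. It is therefore differentiable almost everywhere, and at such points the minimizer is unique. We claim that almost surely
\begin{equation}\label{eq:shift}
l_t(w_t(\xi+b_t))\le l_t(w_{t+1}(\xi)).
\end{equation}
Indeed, the objective defining $w_{t+1}(\xi)$ dominates the one defining $w_t(\xi+b_t)$. If the left side of~\eqref{eq:shift} is positive, the two objectives agree at $w_t(\xi+b_t)$, so the minimizers coincide.

Let $\sigma^2=32d\ln T$ and $\zeta=\|b_t\|_2/\sigma$, so $\zeta^2\le1/(8\ln T)\le1$. We may assume $b_t\ne0$. Under the law of $\xi$, the log-ratio of the densities of $\xi$ and $\xi+b_t$ is $\mathcal N(\zeta^2/2,\zeta^2)$. It exceeds $1$ with probability at most $e^{-1/(8\zeta^2)}\le1/T$. With $0\le l_t\le2$ and~\eqref{eq:shift}, this gives
\[
\E\,l_t(w_t(\xi))\le e\,\E\,l_t(w_{t+1}(\xi))+2/T.
\]
By induction on $T$ (the be-the-leader inequality~\cite{KV}),
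\[
\min_k\xi_k+\sum_{t\le T}l_t(w_{t+1}(\xi))\le\langle\xi,w\rangle+\sum_{t\le T}l_t(w).
\]
Since $-\E\min_k\xi_k\le\sigma\sqrt{2\ln d}$, the total loss is at most $e(2V_T^w+8\sqrt{d\ln T\ln d})+2$.

Finally, an average of $T^2$ samples has expected $\ell_1$ distance at most $\sqrt d/T$ from $\bar w_t$. Each $l_t$ is $2$-Lipschitz in $\ell_1$, and our bound on $\sum_tl_t(\bar w_t)$ holds for every realized sequence $(b_t)$. So sampling adds at most $2\sqrt d$ to the expected total loss. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:scale}}

\begin{proof}
We first check that $g_t$ exists. The functions refuted by a fixed triple form an open set in the uniform norm, so $v_t$ is lower semicontinuous. It is unchanged by adding a constant to $g$. The members of $\F$ vanishing at a fixed point form a compact set by the Arzel\`a--Ascoli theorem. Hence the minimum is attained.

\paragraph{Proof of~\eqref{eq:point}.}
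Let $v=v_t(f_t)$ and $\delta=\|z-u\|$. Since $f_t\in\F$, we have $v_t(g_t)\le v$. If $\delta\le v$, then~\eqref{eq:lip} gives $|[g_t-f_t](z,u)|\le2v$.

Otherwise the set of scales $j\le J$ with $\gamma_j\delta>v$ contains $j=0$. For each such $j$, the triple $(j,z,u)$ refutes neither $f_t$ nor $g_t$. Comparing both with $m_{t,j}(z,u)$ gives
\[
|[g_t-f_t](z,u)|\le2\gamma_j\delta .
\]
If the set contains every $j\le J$, we obtain the bound $2\gamma_J\delta$, by letting $j\to\infty$ when $J=\infty$. If not, its largest element has $\gamma_{j+1}\delta\le v$, and we obtain $4v$.

\paragraph{Proof of~\eqref{eq:sum}.}
Fix the realized sequence of payoffs and predictors, and fix a scale $j$. Write $N=N_j$, $r=\min\{N,s\}$ and $\rho_t=\rho(f_t,h_t^w)$. Choosing a support, signs and magnitudes shows that
\[
|\Theta_j(B,r)|\le\binom dr2^r\binom{N+r}r\le\Big(\frac{ed}r\Big)^r\Big(\frac{4eN}r\Big)^r .
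\]
Also $\ln(B(B+1))\le\ln N\le r\ln(eN/r)$ and $\ln(7r(r+1))\le3r$. Hence every $\theta\in\Theta_j(B,r)$ satisfies
\[
\ln\frac7{\pi_j(\theta)}\le r\ln\frac{ed}r+2r\ln\frac Nr+7r\le8H_s(N).
\]

Let $S_j\subseteq I$ be the set of rounds whose chosen triple has scale $j$. For $t\in S_j$, write the triple as $(j,z,u)$ and let $\delta_t=\|z-u\|$. The median $m_{t,j}(z,u)$ is more than $\gamma_j\delta_t$ away from $[f_t](z,u)$. So the same is true of $[h_t^\theta](z,u)$ on a set of $p_{t,j}$-mass at least $1/2$, and $\langle p_{t,j},\ell_{t,j}\rangle\ge\delta_t/2$. In the other rounds of $I$ we have $\ell_{t,j}=0$. Lemma~\ref{lem:hedge} now gives
\begin{equation}\label{eq:onescale}
\frac12\sum_{t\in S_j}\delta_t\le2\sum_{t\in S_j}\ell_{t,j}(\theta)+16H_s(N)\qquad\text{for all }\theta\in\Theta_j(B,r).
\end{equation}

We average this inequality over a random $\theta$. Let $\xi_1,\dots,\xi_N$ be independent vectors, each equal to $\operatorname{sign}(w_k)$ times the $k$-th unit vector with probability $|w_k|/B$, and to $0$ with the remaining probability. Then $\theta=\frac BN\sum_i\xi_i$ lies in $\Theta_j(B,r)$ and has mean $w$.

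For $t\in S_j$, the variable $[h_t^\theta](z,u)$ is an average of $N$ independent terms, each bounded by $B\delta_t$ in absolute value by~\eqref{eq:lip}. Chebyshev's inequality gives
\[
\Pr\Big(|[h_t^\theta-h_t^w](z,u)|>\frac{\gamma_j\delta_t}2\Big)\le\frac{4B^2}{N\gamma_j^2}=\frac18 .
\]
If $2\rho_t\le\gamma_j\delta_t/2$, it follows that $\E\,\ell_{t,j}(\theta)\le\delta_t/8$. Otherwise $\E\,\ell_{t,j}(\theta)\le\delta_t\le4\rho_t/\gamma_j$. In both cases $\E\,\ell_{t,j}(\theta)\le\delta_t/8+4\rho_t/\gamma_j$. Taking expectations in~\eqref{eq:onescale} and rearranging,
\[
\sum_{t\in S_j}\gamma_j\delta_t\le32\sum_{t\in S_j}\rho_t+64\gamma_jH_s(N_j).
\]
For $t\in S_j$ we have $v_t(f_t)\le2\gamma_j\delta_t$. The sets $S_j$ are disjoint and cover all rounds of $I$ with $v_t(f_t)>0$. Summing over $j$ proves~\eqref{eq:sum}. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
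Write $n=n_I$. The bound $O(n)$ is~\eqref{eq:anchor}. Rounding $B$ up changes $\Psi$ by at most a constant factor, so assume that $B$ is an integer.

Let $z=\Prox_t(g_t,2\gamma_J)$ be the proposal of expert $J$. By~\eqref{eq:point} and Lemma~\ref{lem:prox},
\[
[f_t](z,z_t')\le[g_t](z,z_t')+4v_t(f_t)+2\gamma_J\|z-z_t'\|\le4v_t(f_t)+4\gamma_Jc_t .
\]
The right-hand side is nonnegative, so it bounds the loss of this expert. Combining~\eqref{eq:meta} and~\eqref{eq:sum},
\begin{equation}\label{eq:master}
\dualgap_I\le512V_I^w+8\gamma_Jn+1024\sum_{j\le J}\gamma_jH_s(N_j)+2\ln\frac7{\pi(J)} .
\end{equation}
It remains to choose $J$. Recall that $\gamma_j=\sqrt{32}\,B/\sqrt{N_j}$ and $N_{j+1}=4N_j$. For any real $0<R\le s$,
\begin{equation}\label{eq:coarse}
\begin{aligned}
\sum_{j:N_j\le R}\gamma_jH_s(N_j)
&\le\sqrt{32}\,B\sqrt R\,\ln\frac{ed}R\sum_{j:N_j\le R}\sqrt{\frac{N_j}R}\Big(1+\ln\frac R{N_j}\Big)\\
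&=O\Big(B\sqrt R\,\ln\frac{ed}R\Big).
\end{aligned}
\end{equation}

\paragraph{The term $\Psi_2$.}
Take $J=\infty$. By~\eqref{eq:coarse}, the scales with $N_j\le s$ contribute $O(\Psi_2)$ to the sum in~\eqref{eq:master}. The others contribute
\[
\sqrt{32}\,B\sqrt s\sum_{j:N_j>s}\sqrt{\frac s{N_j}}\Big(\ln\frac{ed}s+\ln\frac{N_j}s\Big)=O(\Psi_2).
\]

\paragraph{The term $\Psi_3$.}
Again take $J=\infty$. Since $r\ln(ed/r)$ increases on $(0,d]$,
\[
H_s(N_j)\le s\ln\frac{ed}s+s\ln\Big(1+\frac{N_j}s\Big)\le\Psi_3+s\ln(32\cdot4^j).
\]
Multiplying by $2^{-j}$ and summing gives $O(\Psi_3)$.

\paragraph{The term $\Psi_1$.}
This term does not involve $s$, and $W(s,B)\subseteq W(d,B)$, so we may take $s=d$. If $n\ge d$, the bound already proved with $\Psi_2=B\sqrt d\le\Psi_1$ suffices.

Let $n<d$, and put $\Lambda=\ln(e+d/n)$ and $R=n/\Lambda$. If $R<N_0=32B^2$, then $n\le\sqrt{32}\,\Psi_1$ and~\eqref{eq:anchor} suffices. Otherwise let $J$ be the largest integer with $N_J\le R$. Then $4^J\le n<d$, so expert $J$ exists, and $\ln(7/\pi(J))=O(\sqrt n)=O(\Psi_1)$. Since $N_J>R/4$,
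\[
\gamma_Jn\le\frac{2\sqrt{32}\,Bn}{\sqrt R}=O(\Psi_1).
\]
Finally, $\ln(ed/R)=1+\ln(d/n)+\ln\Lambda\le2\Lambda$. So~\eqref{eq:coarse} bounds the sum in~\eqref{eq:master} by $O(B\sqrt R\,\Lambda)=O(\Psi_1)$. \qed
\end{proof}

\end{document}
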